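# Latent Scaling Laws from Selectively Reported Leaderboards: Identification and Root-N Inference from Sibling Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for large language models are often fitted to leaderboards, which show only the results that developers chose to post. We study the latent variable scaling law of Cai et al. (2025), with its beta responses and logistic mean, when posting depends on the scores in an unknown way. Family effects may depend on the training design and have any distribution with at least three values per benchmark. On one known box of scores, the posting probability must factorize, for example into a factor for the family effect and one for each model's scores, or one for each of two leaderboards that both measure all skills. The score factors must be positive, but may be nonsmooth and may depend on the design. Given enough design variation within families, we prove that posted families alone identify every scaling slope. No instrument or record of withheld results is used. For pairs of models of unequal skill from finitely many designs, with score factors bounded above and away from zero, we construct a $\sqrt N$-consistent, asymptotically normal estimator. With a canonical link, by contrast, such selection can make any two scaling laws indistinguishable.

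## 1 Introduction

Public leaderboards make it possible to estimate how the skills of large language models (LLMs) grow with compute without training new models (Ruan et al., 2024; Maia Polo et al., 2024). But a leaderboard is not an experiment. Developers choose what to train knowing the quality of their methods (Whitfill, 2025), and they can choose what to disclose after seeing the scores (Singh et al., 2025). An observational scaling law can guide training only if the effect of scale can be separated from both choices.

### 1.1 Motivating Application

Cai et al. (2025) give each LLM family a normal latent effect, independent of its training design, and prove that the marginal maximum likelihood estimator is asymptotically normal. They fit the model to two versions of the Open LLM Leaderboard and derive a compute-optimal allocation for each skill. Many of their models appear in only one version. They treat this missingness as ignorable and leave score-dependent missingness open.

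The difficulty is that selection can imitate scale. In a Gaussian model, shifting the mean is the same as reweighting the scores by an exponential function. If large and small models face different, unknown standards for disclosure, the gap between their posted scores can therefore be attributed entirely to those standards.

### 1.2 Our Contribution

We show that the response model of Cai et al. escapes this problem, even with unrestricted family effects. The information lies in the dependence between *siblings*, that is, models of the same family.

As the family effect varies, the natural parameters of two siblings trace a hyperbola. Their joint score density therefore satisfies a second-order differential equation, whatever the law of the effect. Factorized selection changes the coefficients of this equation but preserves one invariant, which measures the skill gap between the siblings.

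Theorem 1 establishes identification under factorized posting rules. Theorem 2 gives root-$N$ inference for sibling pairs from finitely many designs, when posting factorizes by model or by leaderboard version. To our knowledge, no earlier result gives point identification and root-$N$ inference with both unrestricted effects and an unknown, nonsmooth selection rule that depends on the outcome and every covariate. Theorem 3 shows what remains identified without the logistic link or the beta distribution, under stronger support conditions. Proposition 1 gives three limits to identification.

Section 2 presents the model, the estimator and the theory. Section 3 gives applications, and Section 4 concludes. Related work and all proofs are in the supplement.

## 2 Methodology

### 2.1 Setup for the Selectively Reported Leaderboard

A family has a design $X=(x_1,\dots,x_n)$, with $n\ge2$ and $x_i\in\mathbb R^p$, and an effect $\alpha\in\mathbb R^K$ with arbitrary conditional law $G_X$. Given $(\alpha,X)$, its scores on $J$ benchmarks are independent, with

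$$
Y_{ij}\sim\mathrm{Beta}\{\phi_j\mu_{ij},\,\phi_j(1-\mu_{ij})\},\qquad
\mu_{ij}=\gamma_j+(1-\gamma_j)\,\sigma(\lambda_j^\top\alpha+b_j+x_i^\top B_j).\tag{1}
$$

Here $\sigma$ is the logistic function, $\gamma_j\in[0,1)$ is known, and $\Lambda=(\lambda_1,\dots,\lambda_J)^\top$ has rank $K$. The target is the scaling slope $B_j=\beta\lambda_j$ of each benchmark, where $\beta\in\mathbb R^{p\times K}$ contains the slopes of the skills.

Put $Z_{ij}=\operatorname{logit}Y_{ij}$ and $s_j=\phi_j(1-\gamma_j)$. Given $(\alpha,X)$, the vector $Z\in\mathbb R^{nJ}$ has density

$$
h(z)\,C(a)\,e^{a^\top z},\qquad a_{ij}=s_j\,\sigma(\lambda_j^\top\alpha+b_j+x_i^\top B_j),\tag{2}
$$

where $h(z)=\prod_{i,j}e^{\phi_j\gamma_jz_{ij}}(1+e^{z_{ij}})^{-\phi_j}$ and $C$ is positive and bounded.

Call a set $S$ of score indices $(i,j)$ *spanning* if the corresponding loadings $\lambda_j$ span $\mathbb R^K$. The $J$ scores of one model always form a spanning set. Call a family *posted* if all its $nJ$ scores appear.

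**Assumption 1 (posting).** For each design $X$ there are known disjoint spanning sets $S_1,\dots,S_r$, with $r\ge2$, and a known compact box $\mathcal B_X$ with nonempty interior, such that

$$
\Pr(\text{posted}\mid\alpha,X,Z=z)=\nu_X(\alpha)\prod_{k=1}^r w_{X,k}(z),\qquad z\in\mathcal B_X .
$$

Here $\int\nu_X\,dG_X>0$, and $w_{X,k}$ is positive, measurable and does not depend on $z_{S_k}$. These functions are otherwise arbitrary and unknown.

Nothing is assumed outside the box. Two cases with $n=r=2$ are of particular interest.

- **Case I (posting by model).** $S_1$ and $S_2$ are the two siblings. Each is disclosed with a probability that depends arbitrarily on its own $J$ scores and the design.
- **Case II (posting by leaderboard).** The benchmarks are split into two versions, each of which measures all skills, and $S_k$ contains both siblings' scores on version $k$. Submission to a version depends arbitrarily on all the family's scores on that version and on the design.

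With three siblings and $r=3$, the assumption allows any product of positive pairwise comparisons. It also allows any deterministic rule whose acceptance region contains the box.

Let $H_X$ be the probability measure proportional to $\nu_X\,dG_X$. Among posted families with scores in the box, $Z$ has density

$$
p_X(z)\propto h(z)\prod_k w_{X,k}(z)\,L(z),\qquad L(z)=\int e^{a^\top z}\,Q(da),\tag{3}
$$

where $Q$ is the law of $a$ when $\alpha$ has law proportional to $C(a)\,dH_X$.

**Assumption 2 (heterogeneity).** Under each $H_X$, the support of each $\lambda_j^\top\alpha$ has at least three points.

**Assumption 3 (designs).** The within-family differences $x_{i'}-x_i$, $i<i'$, taken over all designs, span $\mathbb R^p$. They include vectors $d$ and $\tau d$ with $\tau>1$ and $d^\top B_j\ne0$ for all $j$.

For the covariates of Cai et al., two sibling pairs with the same token count and different size ratios have collinear differences.

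**Remark 1.** The results use the sampling process only through (3). That form also holds in Case I if the second model's design is chosen on the basis of the first model's scores, because the choice probability joins one of the factors $w_{X,k}$.

### 2.2 Estimation

Fix two siblings and a benchmark $j$ with gap $\delta=(x_2-x_1)^\top B_j\ne0$. Eliminating $\alpha$ from (2) gives

$$
(a_{1j}-A_1)(a_{2j}-A_2)=-\kappa^2,\qquad \kappa=\frac{s_j}{2\sinh(\delta/2)},\tag{4}
$$

where $A_1=-s_j/(e^\delta-1)$ and $A_2=s_je^\delta/(e^\delta-1)$. Write $\partial_i=\partial/\partial z_{ij}$. For every law of the family effect, it follows that

$$
\{(\partial_1-A_1)(\partial_2-A_2)+\kappa^2\}L=0.\tag{5}
$$

Multiplying $L$ by a smooth positive function of each sibling's scores replaces $A_1$ and $A_2$ by functions, but leaves $\kappa^2$ unchanged.

Now take Case I or II, and write $z=(u,v)=(z_{S_1},z_{S_2})$. Integrals in $u$, $v$ and $z$ use the uniform probability measures on the corresponding boxes. Define the interaction

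$$
\Gamma=\log L-\int\log L\,du-\int\log L\,dv+\int\log L\,dz .
$$

For any function $\chi$, let $\Delta\chi(z,z')=\chi(u,v)+\chi(u',v')-\chi(u,v')-\chi(u',v)$. Then $\Delta\log p_X=\Delta\Gamma$, so $\Gamma$ can be estimated without estimating the posting rule.

Fix smooth probability densities $\omega_1(u)$ and $\omega_2(v)$ that are positive inside their boxes and vanish with all derivatives on the boundary. Let $N$ be the number of posted families with scores in their boxes.

**Algorithm 1.**

*Step 1.* Let $m=\lceil(\log N)^2\rceil$. Let $\mathcal P_m$ consist of the polynomials $\chi$ of degree at most $m$ in each coordinate with $\int\chi\,du=\int\chi\,dv=0$. For each design, sum over its pairs of families and compute

$$
\hat\Gamma=\arg\min_{\chi\in\mathcal P_m}\sum_{l<l'}\log\big[1+\exp\{-\Delta\chi(Z^{(l)},Z^{(l')})\}\big].
$$

*Step 2.* Proceed as follows for each design and benchmark. In Case I, let $(\hat f,\hat g,\hat c)$ minimize

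$$
\int\big[\partial_1\partial_2\hat\Gamma+\{\partial_1\hat\Gamma+f(u)\}\{\partial_2\hat\Gamma+g(v)\}+c\big]^2\omega_1\omega_2\,dz
$$

over $\|f\|_{L^2(\omega_1)}\le M$, $\|g\|_{L^2(\omega_2)}\le M$ and $c\ge1/M$, for a large constant $M$.

In Case II, label the blocks so that benchmark $j$ belongs to $u$. For each $u$, let $(\hat f,\hat g,\hat q)(u)\in\mathbb R^3$ minimize

$$
\int\big(\partial_1\partial_2\hat\Gamma+\partial_1\hat\Gamma\,\partial_2\hat\Gamma+f\,\partial_2\hat\Gamma+g\,\partial_1\hat\Gamma+q\big)^2dv,
$$

and put $\hat c=\int\{(\hat q-\hat f\hat g)\omega_1+\hat f\,\partial_2\omega_1\}\,du$.

In both cases set $\hat\kappa=\operatorname{sign}(\int\hat f\omega_1du)\,|\hat c|^{1/2}$.

*Step 3.* For each $j$, solve $\sinh(\tau\hat\delta/2)/\sinh(\hat\delta/2)=\hat\kappa_d/\hat\kappa_{\tau d}$, giving $\hat\delta$ the sign of $\hat\kappa_d$. Put $\hat s_j=2\hat\kappa_d\sinh(\hat\delta/2)$ and $\hat\phi_j=\hat s_j/(1-\gamma_j)$. Obtain $\hat B_j$ by regressing $2\operatorname{arsinh}\{\hat s_j/(2\hat\kappa)\}$ on $x_2-x_1$ across designs, without an intercept.

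If a step is undefined, return an arbitrary value.

### 2.3 Theoretical Properties

We first establish identification. Competing models must satisfy Assumption 1 with the same sets and boxes, but may have any latent dimension.

**Theorem 1.** *Suppose model (1) and Assumptions 1–3 hold.*

*(a) The densities $p_X$ determine $B_j$ and $\phi_j$ for every $j$.*

*(b) Suppose also that, in design $X$, the numbers $x_1^\top B_j,\dots,x_n^\top B_j$ are not all equal for any $j$. Then the densities also determine the law of $\Lambda\alpha+b$ under $H_X$. They determine $\prod_kw_{X,k}$ almost everywhere on the box, up to a constant.*

If $H_X$ is not concentrated on a hyperplane, part (b) gives $K$ and the column space of $\Lambda$. Anchor benchmarks then give $\Lambda$ and $\beta$ up to the unit of each skill.

Although (3) contains an unknown mixing law and an unknown posting rule, the slopes can be estimated at the parametric rate.

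**Theorem 2.** *Suppose model (1) and Assumptions 1–3 hold in Case I or II. Assume further that:*

*(i) the $N$ families are independent and identically distributed, with finitely many designs, each of positive probability;*

*(ii) the factors $w_{X,k}$ are bounded away from zero and infinity on the boxes;*

*(iii) every gap $\delta$ is nonzero and, in Case I, $M$ exceeds every $s_j/(1-e^{-|\delta|})$ and every $\kappa^{-2}$.*

*Then, for a positive definite matrix $\Psi$,*

$$
\sqrt N\,\big(\hat B_j-B_j,\ \hat\phi_j-\phi_j\big)_{j\le J}\ \overset{d}{\longrightarrow}\ \mathcal N(0,\Psi).
$$

This is the rate that Cai et al. obtain with normal, exogenous effects and ignorable missingness.

The next result separates the source of identification from the particular functional form.

**Theorem 3.** *(a) In (1), replace $\sigma$ by unknown increasing homeomorphisms $\sigma_j:\mathbb R\to(0,1)$. Consider the models that satisfy Assumptions 1 and 3 and in which every $\lambda_j^\top\alpha$ has support $\mathbb R$ under every $H_X$. In this class, each $B_j$ is identified up to a positive multiple.*

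*(b) Let two siblings have benchmark indices $\zeta$ and $\zeta+\delta$, where $\zeta\in\mathbb R^J$ is random and $\delta\in\mathbb R^J$ is fixed. Let their scores be conditionally independent, with unknown densities proportional to $k_j(y,\eta)$ at index $\eta$. Consider the models in which:*

*(i) each $k_j$ is positive and continuous on $(0,1)\times[-\infty,\infty]$;*

*(ii) $k_j(y,\eta')/k_j(y,\eta)$ is strictly increasing in $y$ for finite $\eta<\eta'$;*

*(iii) the posting probability is $\nu(\zeta)w_1(Y_1)w_2(Y_2)$, with $w_1,w_2>0$ everywhere;*

*(iv) for posted families, the posterior of $\zeta$ tends to the point mass at $(\infty,\dots,\infty)$ as either sibling's scores tend to one along the diagonal, with the other's held fixed.*

*In this class, the law of the posted scores determines the sign of every $\delta_j$.*

Part (b) explains the phenomenon. Condition (i) says that benchmarks saturate, so scale has no effect on a family at the ceiling. Such families act as a control group, in which any difference between sizes is due to selection. Theorem 2 reaches the parametric rate because (5) extracts the needed information from an ordinary box of scores.

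**Proposition 1.** *(a) If posting may depend arbitrarily on all scores, then any two parameter values in (1) give the same posted law under suitable positive posting rules.*

*(b) Replace (1) by a canonical model, with density $h(y)\exp\{\eta^\top y-A(\eta)\}$ for each LLM and $\eta_j=\lambda_j^\top\alpha+b_j+x^\top B_j$. For every $n$, any two sets of slopes give the same posted law under suitable positive rules of the form $\nu_X(\alpha)\prod_iw_{X,i}(Y_i)$.*

*(c) In Case I with $J=K=1$ and $\delta\ne0$, the posted law at a design need not determine $\kappa$ if the family effect takes only two values.*

Part (b) covers the linear Gaussian factor model and the two-parameter logistic item response model.

## 3 Applications

### 3.1 Optimal Scaling of Skills

Let $x=(\ell_1,\ell_2,\ell_1\ell_2)^\top$, where $\ell_1$ and $\ell_2$ are log parameter and log token counts. A compute budget fixes $\ell_1+\ell_2=\bar c$. Suppose benchmark $j$ anchors a skill with a positive loading, and $B_{j3}>0$. Without caps on size or tokens, the optimal log size for that skill is

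$$
\ell_1^*=\frac{\bar c}{2}+\frac{B_{j1}-B_{j2}}{2B_{j3}}.
$$

Under the conditions of Theorem 2, its plug-in estimator is asymptotically normal at rate $\sqrt N$. Splitting the families at random into a fixed number of equal groups gives an asymptotically exact $t$ interval (Ibragimov and Müller, 2010). Since $\ell_1^*$ depends only on the direction of $B_j$, it is also identified under the unknown links of Theorem 3(a).

### 3.2 Prediction

For a posted family with scores $z$ in the box, the posterior of $\alpha$ is proportional to $C(a)e^{a^\top z}dH_X$. The scores of a further model depend on $\alpha$ only through $\Lambda\alpha+b$. Under the conditions of Theorem 1(b), the predictive distribution of an untrained sibling is therefore identified. We claim no rate for this distribution.

## 4 Conclusion and Future Work

In the beta-logistic scaling model, dependence between siblings separates the effect of scale from unrestricted family effects and from factorized, score-dependent posting. For sibling pairs from finitely many designs, this costs nothing in the rate of convergence.

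The results have limits. They rely on conditional independence given the family effect. Theorem 2 is pointwise and asymptotic, and does not cover $r\ge3$ or designs that never repeat. The polynomial space in Step 1 is large when $J$ is large, and we have not evaluated the estimator numerically, so we make no claim about its accuracy at present leaderboard sizes. Efficient estimation and pooling across nearby designs are natural next steps.

## 5 Significance Statement

Developers decide which AI test results become public, and this can distort conclusions about the benefits of larger models. Within an existing statistical model of benchmark scores, we show that related models contain enough information to remove a broad class of such distortions. The analyst needs to know neither the disclosure rules nor how many results were withheld.

# Supplement

## A Related Work

**Selection and missing data.** Point identification under selection on the outcome usually uses an instrument (D'Haultfœuille, 2010) or restrictions linking complete and incomplete records. Li et al. (2023) let each outcome affect its own missingness, under a completeness condition. Among latent variable methods, Sportisse et al. (2020) treat a linear Gaussian model, and Xie et al. (2026) exclude self-censoring given the latent variables. Andrews and Kasy (2019) identify publication bias from replications, or from independence between effects and standard errors. Honoré and Hu (2020) obtain bounds without an exclusion restriction. For leaderboards, Yang and Chen (2026) study sensitivity to hidden model selection.

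**Unrestricted effects.** Bonhomme (2012) and Bonhomme et al. (2026) remove individual effects, exactly or approximately, from a parametric conditional likelihood. Here selection makes that likelihood nonparametric. Kyriazidou (1997) combines fixed effects with selection through an index model and an exclusion restriction.

**Borrowed tools.** Step 1 is a polynomial version of the pairwise conditioning of Kalbfleisch (1978) and Liang and Qin (2000). The invariance of the interaction under marginal reweighting is classical (Holland and Wang, 1987). Identity (4) is the common odds ratio relation behind the Mantel–Haenszel estimator. Up to sign, $\kappa^2$ is the Laplace invariant of (5) (Darboux, 1889). Theorem 3(b) adapts identification at infinity (Chamberlain, 1986).

## B Proofs

### B.1 Preliminaries

Let $Q_z$ be the probability measure proportional to $e^{a^\top z}Q(da)$. Since $Q$ has compact support, $L$ is entire and of exponential type. It is positive at real points.

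**Lemma 1.** *Let $S$ be spanning and let $\varphi$ be a bounded complex Borel function. If $\int\varphi(a)e^{a_S^\top z_S}Q(da)=0$ on a nonempty open set of real $z_S$, then $\varphi=0$ $Q$-almost everywhere.*

*Proof.* On a set of full measure, $a_S$ determines $\alpha$ and hence $a$. The integral is thus the Laplace transform of a compactly supported complex measure with density $\varphi$ relative to the law of $a_S$. This transform is entire, so it vanishes identically, and the measure is zero. ∎

For a pair and a benchmark with $\delta\ne0$, put

$$
U_i(z)=\partial_i\log L-A_i=\int(a_{ij}-A_i)\,dQ_z .
$$

Because $0\le a_{ij}\le s_j$, the function $U_1$ has the sign of $\kappa$, and

$$
\frac{s_j}{e^{|\delta|}-1}\le|U_i|\le\frac{s_j}{1-e^{-|\delta|}} .\tag{6}
$$

Equation (5) becomes

$$
\partial_2U_1+U_1U_2+\kappa^2=0 .\tag{7}
$$

Also $\partial_2U_1=\partial_1U_2=\operatorname{Cov}_{Q_z}(a_{1j},a_{2j})>0$, since $a_{2j}$ is a strictly increasing function of the nondegenerate variable $a_{1j}$.

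Three points of a hyperbola are never collinear. By Assumption 2, therefore,

$$
1,\ a_{1j},\ a_{2j}\ \text{ are linearly independent in }L^2(Q).\tag{8}
$$

### B.2 Proof of Theorem 1

Let a second model, marked by primes, give the same densities.

*Step 1: $Q'$ is a translate of $Q$.* Fix a design. By (3), $\log(L'/L)$ is almost everywhere on the box a sum of functions, each of which ignores some $S_k$. This includes the terms from $h$ and $h'$, because each depends on one coordinate and $r\ge2$.

For $I\subset\{1,\dots,r\}$, let $z^I$ be $z$ with the blocks $S_k$, $k\in I$, replaced by those of a point $z^0$. Then

$$
\sum_I(-1)^{|I|}\log(L'/L)(z^I)=0
$$

for almost all pairs $z,z^0$ in the box, and by continuity for all of them. Fix $z^0$, exponentiate and clear denominators. Analytic continuation gives

$$
L'P=LP'\quad\text{on }\mathbb C^{nJ},
$$

where $P$ and $P'$ are products of entire functions, none identically zero, each of which ignores some $S_k$.

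Suppose $L$ and $L'$ vanish to different orders along an irreducible hypersurface $V$. Then one of them vanishes on $V$, and so does some factor of $PP'$. Say this factor ignores $S_k$. Near a generic point $z$ of $V$, the zero set of the factor coincides with $V$. Hence $V$ contains an open piece of the affine space obtained by varying $z_{S_k}$ alone. So $L$ or $L'$ vanishes on that whole space. This contradicts Lemma 1 with $\varphi(a)=\exp(a_{-S_k}^\top z_{-S_k})$, which is nowhere zero.

Thus $L'/L=e^F$ for an entire function $F$ with $F(0)=0$. On every complex line through the origin, $L$ and $L'$ have order at most one and the same zeros. By Hadamard's factorization theorem, $F$ is linear on each such line, so its homogeneous parts of degree two or more vanish. Therefore $L'(z)=e^{t^\top z}L(z)$, and $t$ is real because both transforms are positive at real points. So $Q'$ is $Q$ translated by $t$.

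*Step 2: $1/\kappa$ is identified.* For any pair and benchmark, $a_{2j}$ is the image of $a_{1j}$ under the Möbius map

$$
a\mapsto \frac{s_je^\delta a}{s_j+(e^\delta-1)a}.
$$

By Step 1 and Assumption 2, a translate of its graph shares three points with the graph of the primed map. Two Möbius maps that agree at three points coincide.

So either both maps are affine and $\delta=\delta'=0$, or the two hyperbolas coincide after translation and $\kappa^2=\kappa'^2$. In the second case the shared points lie on one side of the common pole. That side gives the sign of both $\kappa$ and $\kappa'$. In either case $2\sinh(\delta/2)/s_j$ is identified.

*Step 3: conclusion.* The differences $d$ and $\tau d$ identify the sign of $\delta=d^\top B_j$ and the ratio $\sinh(\tau\delta/2)/\sinh(\delta/2)$. This ratio has a positive derivative in $|\delta|$, because $x\coth x$ is strictly increasing on $(0,\infty)$. So $\delta$ is identified, and then $s_j$ and $\phi_j$. Step 2 now identifies every gap, and the spanning condition gives $B_j$. This proves (a).

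Under the condition in (b), each coordinate $(i,j)$ belongs to a pair with nonzero gap. The translation must fix the center $(A_1,A_2)$ of that pair's hyperbola, so $t=0$ and $Q'=Q$. Dividing $Q$ by the now known function $C(a)$ and normalizing gives the law of $a$ under $H_X$, and hence that of $\Lambda\alpha+b$. Finally, $\prod_kw_{X,k}\propto p_X/(hL)$. ∎

### B.3 Proof of Theorem 2

Condition on the design labels. The subsamples are then independent, and their sizes divided by $N$ converge to positive constants. Until the last step we fix one design and write $N$ for its sample size.

The symbol $\epsilon_N$ denotes $N^{-1/2}$ times a fixed power of $\log N$, which may change between occurrences. Let $\mathcal H$ be the Hilbert space of $\chi\in L^2(dz)$ with $\int\chi\,du=\int\chi\,dv=0$. Put $D=\hat\Gamma-\Gamma$.

**Lemma 2.** *We have $\|D\|_{C^2}=O_p(\epsilon_N)$. For each nonzero $\psi\in\mathcal H$, the variable $\sqrt N\int\psi D\,dz$ converges in law to a centered normal variable with positive variance.*

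*Proof.* The function $\Gamma$ is holomorphic near the box, so its tensor Legendre coefficients decay geometrically. Its projection $\Gamma_m$ on $\mathcal P_m$ therefore satisfies $\|\Gamma-\Gamma_m\|_{C^2}=O(N^{-k})$ for every $k$. Both $\dim\mathcal P_m$ and the largest ratio $\|\chi\|_{C^2}/\|\chi\|_2$ on $\mathcal P_m$ are bounded by powers of $m$.

Let $T_N(\chi)$ be the U-statistic with kernel $\sigma(-\Delta\Gamma)\Delta\chi$. Write $\pi=p_X(u,v)p_X(u',v')$ and $\tilde\pi=p_X(u,v')p_X(u',v)$. Then $\pi\,\sigma(-\Delta\Gamma)=\pi\tilde\pi/(\pi+\tilde\pi)$. Swapping $v$ and $v'$ preserves this weight and changes the sign of $\Delta\chi$. Hence $ET_N(\chi)=0$, and $\operatorname{Var}T_N(\chi)=O(\|\chi\|_2^2/N)$.

Define $\mathcal I(\chi,\chi')=E\{\sigma'(\Delta\Gamma)\,\Delta\chi\,\Delta\chi'\}$. On $\mathcal H$ we have $\iint(\Delta\chi)^2dz\,dz'=4\|\chi\|_2^2$. Since $p_X$ is bounded above and below, $\mathcal I$ is an inner product equivalent to that of $\mathcal H$.

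Divide the objective in Step 1 by the number of pairs. At $\Gamma_m$ its gradient is $-T_N$, up to an error smaller than every power of $1/N$, and has norm $O_p(\epsilon_N)$. Entrywise variance bounds show that its Hessian there is $\mathcal I+O_p(\epsilon_N)$. Its third derivative is bounded everywhere by a power of $m$.

By convexity, with probability tending to one there is a unique minimizer, and $\|\hat\Gamma-\Gamma_m\|_2=O_p(\epsilon_N)$. This gives the first claim. Taylor expansion of the first-order condition also gives, uniformly over $\chi\in\mathcal P_m$,

$$
\mathcal I(\hat\Gamma-\Gamma_m,\chi)=T_N(\chi)+O_p(\epsilon_N^2)\|\chi\|_2 .
$$

Choose $\chi\in\mathcal H$ with $\mathcal I(\chi,\cdot)=\langle\psi,\cdot\rangle$, and let $\chi_m$ be its $\mathcal I$-projection on $\mathcal P_m$. Since $\chi_m\to\chi$ in $\mathcal H$,

$$
\int\psi D\,dz=T_N(\chi_m)+o_p(N^{-1/2})=T_N(\chi)+o_p(N^{-1/2}).
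$$

By Hoeffding's (1948) theorem for square-integrable kernels, $\sqrt N\,T_N(\chi)$ converges to $\mathcal N\{0,4E\xi(Z)^2\}$, where $\xi(Z)=E\{\sigma(-\Delta\Gamma)\Delta\chi\mid Z\}$. The swap symmetry gives

$$
E\{\xi(Z)\chi(Z)\}=\tfrac14E\{\sigma(-\Delta\Gamma)(\Delta\chi)^2\}>0,
$$

so the variance is positive. ∎

The next two lemmas concern Case I. Their norms are $L^2$ norms weighted by $\omega_1$, $\omega_2$ or $\omega_1\omega_2$. For $\iota\in\{0,1\}$, define

$$
R_\iota(f,g,c)=\iota f(u)g(v)+f(u)U_2+g(v)U_1+c .
$$

**Lemma 3.** *Suppose $R_\iota(f,g,c)=0$ almost everywhere, with $c\ne-\kappa^2$ if $\iota=1$. Then $f=g=0$ almost everywhere and $c=0$.*

*Proof.* Choose $v^0$ such that the identity holds at $(u,v^0)$ for almost every $u$. The coefficient of $f(u)$ there is $\iota g(v^0)+U_2(u,v^0)$. It is real analytic on $\mathbb R^J$, and it is not identically zero because $\partial_1U_2>0$. So $f$ agrees almost everywhere with a ratio of real analytic functions on $\mathbb R^J$, and the same holds for $g$. After clearing denominators, the identity extends to all $u\in O_1$ and $v\in O_2$, for dense open sets $O_1,O_2\subset\mathbb R^J$.

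On the compact support of $Q$, the second sibling's vector $a_2$ determines $a$. The convex function $e\mapsto\max_{a\in\operatorname{supp}Q}e^\top a_2$ is differentiable almost everywhere. Take a point of differentiability $e$, so that the maximizer $a^+$ is unique.

Choose $v_k\in O_2$ with $|v_k-ke|\le1$. For every $u$, the measures $Q_{(u,v_k)}$ converge to the point mass at $a^+$. Thus $U_i(u,v_k)\to U_i^+$, where the limits do not depend on $u$ and satisfy $U_1^+U_2^+=-\kappa^2$.

Pass to a subsequence along which $g(v_k)\to g^+\in[-\infty,\infty]$. If $g^+$ is infinite, dividing by $g(v_k)$ gives $\iota f(u)+U_1^+=0$. This forces $\iota=1$ and makes $f$ constant. If $g^+$ is finite, then

$$
f(u)(\iota g^++U_2^+)+g^+U_1^++c=0 .
$$

The coefficient of $f$ can vanish only if $\iota=1$ and $g^+=-U_2^+$. That would give $c=-\kappa^2$, which is excluded. So $f$ is constant, and by symmetry so is $g$.

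Now multiply the identity by $L$ and apply Lemma 1. This shows that $f(a_{2j}-A_2)+g(a_{1j}-A_1)+c+\iota fg=0$ $Q$-almost everywhere. By (8), $f=g=c=0$. ∎

**Lemma 4.** *Let $f_k$ and $g_k$ be bounded in norm, and suppose $\|R_\iota(f_k,g_k,c_k)\|\to0$. If $\iota=1$, suppose also that $c_k\ge1/M-\kappa^2$. Then $\|f_k\|+\|g_k\|+|c_k|\to0$. Consequently, for some $c_0>0$,*

$$
\|R_0(f,g,c)\|\ge c_0(\|f\|+\|g\|+|c|).\tag{9}
$$

*Proof.* The $c_k$ are bounded. Along any subsequence, pass to weak limits $(f,g,c)$. Since $f_k$ and $g_k$ depend on different variables, $f_kg_k$ converges weakly to $fg$. So $R_\iota(f,g,c)=0$, and the limits are zero by Lemma 3.

An integral operator with a continuous kernel maps weakly null sequences to uniformly null sequences. Hence the three cross inner products among $f_kg_k$, $f_kU_2$ and $g_kU_1$ tend to zero. Expanding $\|R_\iota\|^2$ gives $\|f_kU_2\|\to0$ and $\|g_kU_1\|\to0$. The first claim follows from (6), and (9) follows by homogeneity. ∎

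Return to both cases, and define $\mathcal L\chi=\partial_1\partial_2\chi+U_2\,\partial_1\chi+U_1\,\partial_2\chi$.

**Lemma 5.** *The sign of $\hat\kappa$ is correct with probability tending to one, and*

$$
\hat c-\kappa^2=\int W\,\mathcal LD\,dz+O_p(\epsilon_N^2).
$$

*Here $W$ is a fixed smooth function that vanishes with all derivatives on the faces normal to $z_{1j}$ and $z_{2j}$. Moreover $\int W\,dz=-1$, and $\int W\mathcal L\chi\,dz=0$ for every smooth $\chi=F_1(u)+F_2(v)$.*

*Proof in Case I.* Put $f_0=\int U_1dv$ and $g_0=\int U_2\,du$. Then $U_1=\partial_1\Gamma+f_0$ and $U_2=\partial_2\Gamma+g_0$. By (6) and (7), the triple $(f_0,g_0,\kappa^2)$ is interior to the feasible set and gives zero residual when $\hat\Gamma=\Gamma$.

A minimizer exists by weak compactness. Write it as $(f_0+f,\,g_0+g,\,\kappa^2+c)$. Its residual is

$$
R=\mathcal LD+\partial_1D\,\partial_2D+R_1(f,g,c)+f\,\partial_2D+g\,\partial_1D .
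$$

Comparison with the true triple gives $\|R\|=O_p(\epsilon_N)$, and so $\|R_1(f,g,c)\|=O_p(\epsilon_N)$. Lemma 4 shows that $(f,g,c)\to0$ in probability. Since $\|fg\|=\|f\|\|g\|$, inequality (9) improves this to $O_p(\epsilon_N)$. In particular the minimizer is interior with probability tending to one. The sign claim follows because $f_0$ has the sign of $\kappa$ and is bounded away from zero.

By (9), the space $\{fU_2+gU_1\}$ is closed and does not contain the constant $1$. Let $\rho=1+f_*U_2+g_*U_1\ne0$ be the component of $1$ orthogonal to it. The normal equation

$$
f_*(u)\int U_2^2\,\omega_2\,dv=-\int(1+g_*U_1)U_2\,\omega_2\,dv
$$

shows that $f_*$ is smooth, and likewise $g_*$.

The derivative of the residual in the direction $(f_*,g_*,1)$ is $\rho+O_p(\epsilon_N)$. The first-order condition thus gives $\langle R,\rho\rangle=O_p(\epsilon_N^2)$, that is,

$$
\langle\mathcal LD,\rho\rangle+c\|\rho\|^2=O_p(\epsilon_N^2).
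$$

Take $W=-\rho\,\omega_1\omega_2/\|\rho\|^2$. Then $\int W\,dz=-1$. Also $\mathcal L(F_1+F_2)=U_2\,\partial_1F_1+U_1\,\partial_2F_2$ is orthogonal to $\rho$.

*Proof in Case II.* Both derivatives now act on $u$. Put $f_0=\int U_1dv$, $g_0=\int U_2\,dv$ and $q_0=\partial_2f_0+f_0g_0+\kappa^2$. By (7), these give zero residual when $\hat\Gamma=\Gamma$, and the formula for $\hat c$ then returns $\kappa^2$.

Let $\Xi=(\partial_2\Gamma,\partial_1\Gamma,1)^\top$. For each $u$, its components span the same space of functions of $v$ as $U_2$, $U_1$ and $1$. They are linearly independent by (8) and Lemma 1, applied to $S_2$. So $\int\Xi\,\Xi^\top dv$ is invertible, uniformly over the compact box.

With $\hat\Gamma$ in place of $\Gamma$, the residual at the true coefficients is $\mathcal LD+\partial_1D\,\partial_2D$. Hence, uniformly in $u$, the fitted coefficients differ from the true ones by $(\dot f,\dot g,\dot q)+O_p(\epsilon_N^2)$, where

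$$
(\dot f,\dot g,\dot q)^\top=-\Big(\int\Xi\,\Xi^\top dv\Big)^{-1}\int\Xi\,\mathcal LD\,dv .
$$

The sign claim follows, and

$$
\hat c-\kappa^2=\int\{(\dot q-g_0\dot f-f_0\dot g)\,\omega_1+\dot f\,\partial_2\omega_1\}\,du+O_p(\epsilon_N^2).
$$

This has the stated form. Replacing $\mathcal LD$ by $1$ gives $(\dot f,\dot g,\dot q)=(0,0,-1)$, so $\int W\,dz=-1$. Replacing $D$ by $F_1+F_2$ gives

$$
\dot f=-\partial_1F_1,\qquad \dot g=-\partial_2F_1,\qquad \dot q=\partial_2\dot f+g_0\dot f+f_0\dot g,
$$

and the integral vanishes after integration by parts. ∎

*Completion of the proof.* Restore the index $j$. Integration by parts in Lemma 5 gives

$$
\hat c_j-\kappa_j^2=\int\psi_jD\,dz+o_p(N^{-1/2}),
$$

where $\psi_j=\mathcal L_j^*W_j$ is bounded. It is orthogonal to smooth additive functions, so it lies in $\mathcal H$.

The $\psi_j$ are linearly independent. To see this, let $\mathcal K_j$ be the operator in (5), so that $\mathcal K_j(\chi L)=L\,\mathcal L_j\chi$. Define $\chi_j$ by $\chi_jL=-\kappa_j^{-2}z_{1j}(\partial_1-A_1)L$, with $\partial_1$ and $A_1$ those of benchmark $j$. Operators with constant coefficients commute, so (5) gives $\mathcal L_{j'}\chi_j=\mathbf 1\{j'=j\}$. Hence $\int\psi_{j'}\chi_j\,dz=-\mathbf 1\{j'=j\}$.

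By Lemma 2, the Cramér–Wold device and independence across designs, the vector of all $\hat\kappa$ is asymptotically normal at rate $\sqrt N$, with positive definite covariance.

Step 3 of the algorithm is smooth near the truth, by the derivative computed in Step 3 of Section B.2. It is a left inverse of the map from $(B_j,\phi_j)_j$ to the vector of all $\kappa$, so its derivative is onto. The delta method finishes the proof. ∎

### B.4 Proof of Theorem 3

(a) Step 1 of Section B.2 uses only that the links are bounded and injective. So $Q'$ is a translate of $Q$. The coordinate $a_{ij}$ has support $[0,s_j]$ in one model and $[0,s_j']$ in the other, so the translation is zero.

Put $g=s_j\sigma_j$. The support of $Q$ determines the map $T_\delta(a)=g\{g^{-1}(a)+\delta\}$ for every gap $\delta$. Choose $p$ design differences that form a basis, with gaps $\delta_1,\dots,\delta_p$. For integers $m_1,\dots,m_p$, the composition of the maps $T_{\delta_k}^{m_k}$ lies above, on or below the identity according to the sign of $\sum_km_k\delta_k$. These signs determine $(\delta_1,\dots,\delta_p)$, and hence $B_j$, up to a positive multiple.

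(b) Put $k(y,\zeta)=\prod_jk_j(y_j,\zeta_j)/k_j(y_j,\infty)$. The posted density is a positive function of $y$, times a positive function of $y'$, times

$$
F(y,y')=\int k(y,\zeta)\,k(y',\zeta+\delta)\,\tilde Q(d\zeta).
$$

The measure $\tilde Q$ is finite, because (i) bounds the normalizing constants $\int k_j(y,\eta)\,dy$ from below. So $F$ is continuous, and the posted law determines all its cross-ratios.

Fix $y^0$. The ratio $F(y,t\mathbf 1)/F(y^0,t\mathbf 1)$ is the posterior mean of the bounded continuous function $k(y,\zeta)/k(y^0,\zeta)$. By (iv) it tends to one as $t\uparrow1$. Therefore

$$
\lim_{t\uparrow1}\frac{F(y,y')\,F(y^0,t\mathbf 1)}{F(y^0,y')\,F(y,t\mathbf 1)}=\frac{F(y,y')}{F(y^0,y')}
$$

is identified. Exchanging the siblings identifies $F(y^0,y')/F(y^0,y^0)$. Thus $F$ is identified up to a positive constant.

Take $y$ and $y'$ equal except that $y_j<y_j'$. By (ii), the integrand of $F(y,y')-F(y',y)$ has the sign of $\delta_j$ everywhere. ∎

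### B.5 Proof of Proposition 1

Each part uses the identity $p\min(1,p'/p)=p'\min(1,p/p')$ for positive $p$ and $p'$.

(a) Apply it to the two unselected joint densities, and use the two minima as posting probabilities.

(b) Use the same $G_X$ in both models. The ratio of the two conditional densities given $\alpha$ is a product of one function of $\alpha$ and one function of each $y_i$. Apply the identity to each factor.

(c) The two support points of $Q$ define a chord of the hyperbola (4). The tangents at its ends are not parallel. By the implicit function theorem, every hyperbola of this form with nearby $(s',\delta')$ has a nearby chord with the same displacement. Choose the two-point effect in the second model so that $Q'$ is the resulting translate of $Q$. The ratio of the unselected densities is then proportional to $e^{t^\top z}h'(z)/h(z)$, which is a function of $z_1$ times a function of $z_2$. Apply the identity to each factor. ∎
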